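# ON THE STOCHASTIC EQUICONTINUITY OF *M*-PROCESSES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the stochastic equicontinuity theorem of Welsh (1989) for *M*-processes in linear models of increasing dimension, with known or unknown scale. The ψ-function is of bounded variation and satisfies mean square Hölder conditions, and the conditions on the design and the dimension are taken from that article. The proof rounds each summand to a staircase function, counts the staircases as cells of an arrangement of half-spaces and applies one exponential moment bound. It needs no covering of the parameter space, symmetrisation or chaining, and it dispenses with two of the original smoothness conditions.

*Key words and phrases.* Asymptotic linearity, bracketing, hyperplane arrangements, increasing dimension, *M*-estimators, stochastic equicontinuity.

## 1. Introduction

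Consider the linear model

$$Y_j=x_j'\theta+\sigma e_j,\qquad 1\le j\le n,$$

in which the errors $e_j$ are independent and identically distributed, $\sigma>0$, and the $x_j\in\mathbb R^p$ are nonrandom with first component one. The design and its dimension may change with $n$. We take $X'X=\sum_jx_jx_j'$ to be nonsingular and write $z_j=(X'X)^{-1}x_j$ and $r_n=(p/n)^{1/2}$. For a function $\psi$ and a fixed $\tau\in\mathbb R$, put $\xi_j=e_j-\tau/\sigma$ and

$$M_n(t,s)=n^{1/2}\sum_{j=1}^n z_j\,\psi\big((1+s)(\xi_j-x_j't/\sigma)\big).$$

Here $t$ represents the error in estimating $\theta+\tau u_1$, where $u_1=(1,0,\dots,0)'$, and $s$ represents the relative error in estimating $1/\sigma$. The asymptotic theory of *M*-estimators rests on showing that

$$D_n(t,s)=M_n(t,s)-M_n(0,0)-E\{M_n(t,s)-M_n(0,0)\}$$

is uniformly small near the origin.

For fixed $p$, results of this kind go back to Bickel (1975) and Jurečková (1977). Welsh (1989) allowed $p$ to diverge, $\psi$ to jump and $\sigma$ to be unknown. His main result (Theorem 3.2, with Theorem 3.1 for known scale) holds under conditions recalled in Section 2. It states that, for a unit vector $a$ and each fixed $B$, both $|a'D_n(t,s)|$ and the maximum norm $\|D_n(t,s)\|$ are $O_p(\phi_n)$ uniformly over $|t|\le Br_n$ and $|s|\le n^{-1/2}/2$. The rate is given by

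$$\phi_n^2=\begin{cases}(p/n)^{\alpha/2}\,p\log n,&0<\alpha<2,\\ p^2(\log n)^{2+\gamma}/n\ \text{ with }\gamma>0,&\alpha=2,\end{cases}\tag{1.1}$$

where $\alpha$ measures the mean square smoothness of $\psi$. A one-page correction appeared as Welsh (1990). We have not been able to consult it, and our references are to the 1989 text.

The original proof covers the range of $t$ by cubes and introduces a second grid for $s$, after cutting $\psi$ at the origin. It then controls the approximation errors through four decompositions. Later work has aimed at generality. He and Shao (2000) treated general estimating equations under a bound on the expected local oscillation of the summands. Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) treated regression quantiles by means of uniform entropy. Local maximal inequalities such as that of van der Vaart and Wellner (2011) give bounds of the type needed here quickly, but they rest on symmetrisation, chaining and contraction, and they require a separate entropy bound.

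In this article we discretise the graphs of the summands instead of the parameter. When $\psi$ is monotone, each summand is a monotone function of a uniform random variable. Up to an area of $2/n$, its graph is determined by which points of an $n\times n$ grid lie below it. Each such comparison is a linear inequality in $(1+s,(1+s)t)$. Hence at most $n^{3(p+1)}$ rounded sums occur, and the problem reduces to bounding a finite maximum. The scale is just one more coordinate, and contrasts and the maximum norm are handled together.

The ingredients are classical. Rounding at quantiles comes from the proof of the Glivenko–Cantelli theorem. Counting cells goes back to Schläfli; see Cover (1965) and Vapnik and Chervonenkis (1971). Quantising function values in order to count them is a standard way to bound covering numbers [Anthony and Bartlett (1999), Chapter 12]. The exponential bound is Bernstein's. What we add is the observation that the count can be made at the *nonrandom* quantiles of the error distribution. It then produces brackets directly, so no symmetrisation is needed. We have not seen this argument used for *M*-processes.

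The conditions are set out in Section 2. The proof, which uses no result from empirical process theory, occupies Section 3. Section 4 records the consequences for contrast estimators.

## 2. Conditions

Throughout, $K$, $C$, $C'$ and $\varepsilon<1$ are positive constants free of $n$, and $\xi=\xi_1$. The labels (C.$k$) refer to Welsh (1989). On $\psi$ and the errors we impose:

**(A.1)** $\psi=\psi^+-\psi^-$, where $\psi^\pm$ are bounded and nondecreasing.

**(A.2)** For some $0<\alpha\le2$ and all $|h|\le\varepsilon$,
$$E\{\psi^\pm(\xi+h)-\psi^\pm(\xi-h)\}^2\le K|h|^\alpha.$$

**(A.3)** For all $|h|,|s|\le\varepsilon$,
$$E\{\psi^\pm((1+s)(\xi+h))-\psi^\pm(\xi+h)\}^2\le Ks^2.$$

These are (C.1), (C.2) and a special case of (C.4). We do not need (C.3) or (C.5), which make the mean of $\psi^\pm$ Lipschitz in location throughout a neighbourhood of the origin. We use (A.2) and (A.3) only through the bound

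$$E\{\psi^\pm((1+s)(\xi-h))-\psi^\pm(\xi)\}^2\le K_1(|h|^\alpha+s^2),\qquad h\in\mathbb R,\ |s|\le\varepsilon.\tag{2.1}$$

For $|h|\le\varepsilon$, this follows by adding and subtracting $\psi^\pm(\xi-h)$ and using monotonicity. For $|h|>\varepsilon$, it holds because the left side is bounded. When $s=0$, (A.3) is not involved.

On the design and the dimension we impose:

**(A.4)** The eigenvalues of $X'X/n$ are at most $C$.

**(A.5)** $\max_j|a'z_j|\le C/n$ for the unit vector $a=a_n$ under study, and $\max_j\|z_j\|\le C/n$.

**(A.6)** $\phi_n\to0$, where $\phi_n$ is given by (1.1).

These are implied by (C.9), (C.11) and (C.12). Since $p\le n$, (A.6) entails $p^2/n\to0$. As printed, (C.11) asks for (A.5) with the same $C$ for every unit vector. With (A.4), that would give $p/(nC)\le\operatorname{trace}(X'X)^{-1}=\sum_j|z_j|^2\le C^2/n$, so that $p$ would be bounded. We therefore assume it only for the contrast at hand. Our results cover both readings.

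For asymptotic linearity we need the following consequence of (C.7), which for $s=0$ already follows from (C.6).

**(A.7)** There are constants $\lambda$ and $\eta$ such that, as $(h,s)\to0$,
$$E\psi((1+s)(\xi+h))-E\psi(\xi)=\sigma\lambda h+\sigma\eta s+O(h^2+s^2).$$

The last condition is used only in Section 4.

**(A.8)** $E\psi(\xi)=0$, $d=E\psi(\xi)^2>0$ and $\lambda\ne0$. The eigenvalues of $X'X/n$ are at least $C'$. The scale estimator $\hat\sigma>0$ satisfies $\hat\sigma-\sigma=O_p(n^{-1/2})$.

## 3. Stochastic equicontinuity and asymptotic linearity

We begin with the classical count. A *half-space* is a set $\{f>0\}$ or $\{f\ge0\}$, where $f$ is affine and possibly constant. Given a family of half-spaces, two points lie in the same *cell* if they belong to the same members of the family.

**LEMMA 3.1.** *A family of $m$ half-spaces divides $\mathbb R^l$ into at most $(m+1)^l$ cells.*

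PROOF. The cases $m=0$ and $l=0$ are trivial, and we use induction on $m$. The first $m-1$ half-spaces make at most $m^l$ cells, each convex. If the last half-space splits one of these, then its function $f$ is nonconstant and, by convexity, the cell meets the hyperplane $\{f=0\}$. The induction hypothesis, applied in that hyperplane, shows that at most $m^{l-1}$ cells do so. Finally, $m^l+m^{l-1}\le(m+1)^l$. □

The next lemma contains the whole argument. It makes no assumption about the design or the error distribution.

**LEMMA 3.2.** *Let $n\ge2$, let $\xi_1,\dots,\xi_n$ be independent and identically distributed, and let $x_1,\dots,x_n\in\mathbb R^p$ be arbitrary. For a nondecreasing $g:\mathbb R\to[0,1]$, put*

$$\Delta_j=\Delta_j(t,s)=g\big((1+s)(\xi_j-x_j't)\big)-g(\xi_j).$$

*Let $T\subset\mathbb R^p\times(-1,\infty)$ be a Borel set and let $W\subset[-b,b]^n$ be a finite set, where $b>0$. Suppose that $\sum_jw_j^2E\Delta_j^2\le v$ for all $w\in W$ and $(t,s)\in T$. Then*

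$$E\max_{w\in W}\sup_{(t,s)\in T}\Big|\sum_{j=1}^nw_j(\Delta_j-E\Delta_j)\Big|\le3(vL)^{1/2}+3bL,$$

*where $L=\log(2\operatorname{card}W)+3(p+1)\log n$.*

PROOF. Letting $w$ range over $W\cup(-W)$, we may drop the absolute value. The supremum is universally measurable, so we may take $\xi_j=Q(U_j)$, where $Q$ is the quantile function and the $U_j$ are independent and uniform on $(0,1)$. For each $(t,s)\in T$, the function

$$g_j(u)=g\big((1+s)(Q(u)-x_j't)\big),\qquad0<u<1,$$

is nondecreasing, and $\Delta_j=g_j(U_j)-g(\xi_j)$.

*Rounding.* For $1\le i<n$, let $k_{ji}$ be the number of $k\in\{1,\dots,n-1\}$ such that

$$g_j(i/n)\ge k/n.\tag{3.1}$$

Set $k_{j0}=0$ and $k_{jn}=n-1$. For $(i-1)/n<u\le i/n$, define $\underline g_j(u)=k_{j,i-1}/n$ and $\overline g_j(u)=(k_{ji}+1)/n$. Then $0\le\underline g_j\le g_j\le\overline g_j\le1$ and, by telescoping,

$$\int_0^1(\overline g_j-\underline g_j)\,du=n^{-2}\sum_{i=1}^n(k_{ji}-k_{j,i-1}+1)<2/n.$$

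Put $V_j=w_j\{\overline g_j(U_j)-g(\xi_j)\}$ if $w_j\ge0$, and use $\underline g_j$ instead if $w_j<0$. The $V_j$ are independent, $|V_j|\le b$, and $V_j-w_j\Delta_j$ lies in $[0,b]$ and has mean at most $2b/n$. Hence, with $S=\sum_j(V_j-EV_j)$,

$$\sum_{j=1}^nw_j(\Delta_j-E\Delta_j)\le S+2b\qquad\text{and}\qquad\sum_{j=1}^nEV_j^2\le2v+4b^2.\tag{3.2}$$

*Counting.* The set $\{y:g(y)\ge k/n\}$ is a half-space of $\mathbb R$, and (3.1) says that it contains $(1+s)Q(i/n)-x_j'(1+s)t$. Thus (3.1) defines a half-space in the variable $(1+s,(1+s)t)\in\mathbb R^{p+1}$. There are fewer than $n^3$ triples $(j,i,k)$, so by Lemma 3.1 the nonrandom array $(k_{ji})$ takes at most $n^{3(p+1)}$ values. This array and $w$ determine the random variable $S$. Therefore, as $w$, $t$ and $s$ vary, at most $e^L$ different random variables $S$ arise.

*Bounding the maximum.* Let $0<\kappa\le1/b$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\kappa V_j}\le\exp(\kappa EV_j+\kappa^2EV_j^2)$. By Jensen's inequality and (3.2),

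$$E\max S\le\kappa^{-1}\log\sum_SEe^{\kappa S}\le L/\kappa+\kappa(2v+4b^2).$$

Taking $1/\kappa=b+(v/L)^{1/2}$ gives $E\max S+2b\le3(vL)^{1/2}+b(L+6)$. This is enough because $L\ge3$. □

The stochastic equicontinuity theorem now requires only a variance calculation. Write

$$T_n(B)=\{(t,s):|t|\le Br_n,\ |s|\le Br_n\},\qquad\delta_n=(r_n^\alpha\,p\log n)^{1/2}+n^{-1/2}p\log n.$$

**THEOREM 3.1.** *Under* (A.1)–(A.6), *for each fixed $B<\infty$,*

$$E\sup_{T_n(B)}\big\{|a'D_n(t,s)|+\|D_n(t,s)\|\big\}=O(\delta_n),$$

*and $\delta_n=O(\phi_n)$. If the supremum is restricted to $s=0$, then* (A.3) *is unnecessary.*

PROOF. The process $D_n$ is linear in $\psi$ and is unchanged when a constant is added to $\psi$. So we may assume that $\psi$ is nondecreasing, takes values in $[0,1]$ and satisfies (2.1). Apply Lemma 3.2 with $g=\psi$, $T=T_n(B)$ and $x_j/\sigma$ in place of $x_j$. Let $W$ consist of the vectors $(n^{1/2}c'z_j)_{j\le n}$, where $c$ is either $a$ or one of the $p$ coordinate vectors. Then $L=O(p\log n)$, and (A.5) allows $b=Cn^{-1/2}$.

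For large $n$ we have $Br_n\le\varepsilon$. By (2.1), Jensen's inequality and (A.4),

$$\sum_{j=1}^nw_j^2E\Delta_j^2\le C^2K_1\Big\{n^{-1}\sum_{j=1}^n|x_j't/\sigma|^\alpha+s^2\Big\}\le C^2K_1\big\{(C|t|^2/\sigma^2)^{\alpha/2}+s^2\big\}.$$

Thus $v=O(r_n^\alpha)$, and the lemma gives the bound $O(\delta_n)$.

If $\alpha=2$, then $\delta_n=O(n^{-1/2}p\log n)=o(\phi_n)$. If $\alpha<2$, then $\delta_n/\phi_n=1+(r_n^{2-\alpha}\log n)^{1/2}$, which tends to one because $r_n=o(n^{-1/4})$. □

Since $r_n\ge n^{-1/2}$, Markov's inequality yields Theorems 3.1 and 3.2 of Welsh (1989) in full, for both norms and every $0<\alpha\le2$. The range of $s$ is wider here, and for $\alpha=2$ one may take $\gamma=0$ in the bound.

The proof also closes a gap. Lemma 3.1 of Welsh (1989) bounds the contribution of the scale by $(p\log n)^{1/2}n^{-1/4}$. This is not $O(\phi_n)$ when, for instance, $\alpha>1$ and $p$ is fixed. Theorem 3.1 shows that the stated rate is nevertheless correct.

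Expanding the mean gives the asymptotic linearity results, Theorems 3.3 and 3.4 of Welsh (1989). Put

$$R_n(t,s)=M_n(t,s)-M_n(0,0)+n^{1/2}\lambda t-n^{1/2}\sigma\eta s\,u_1.$$

**THEOREM 3.2.** *Under* (A.1)–(A.7), *for each fixed $B<\infty$,*

$$\sup_{T_n(B)}\big\{|a'R_n(t,s)|+\|R_n(t,s)\|\big\}=O_p(\delta_n).$$

*If the supremum is restricted to $s=0$, then* (A.3) *is unnecessary and* (A.7) *is needed only for $s=0$.*

PROOF. Because $\psi$ is bounded, the remainder in (A.7) is $O(h^2+s^2)$ uniformly over all $h$ and all small $s$. Also $\sum_jz_jx_j'=I$, and hence $\sum_jz_j=u_1$. It follows that $R_n-D_n=n^{1/2}\sum_jz_j\rho_j$, where $\rho_j=O\{(x_j't)^2+s^2\}$. By (A.4) and (A.5), the contrast and the maximum norm of this vector are $O(n^{-1/2}p)=O(\delta_n)$ on $T_n(B)$. Now apply Theorem 3.1. □

## 4. *M*-estimators

For completeness, we pass from Theorem 3.2 to the normal approximation for contrasts. The arguments are those of Bickel (1975), Jurečková (1977) and Portnoy (1984), as adapted by Welsh (1989), and are not new. For an estimator $\hat\theta$, write $\hat t=\hat\theta-\theta-\tau u_1$, and put

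$$\hat s=\sigma/\hat\sigma-1,\qquad G_n=M_n(0,0)+n^{1/2}\sigma\eta\hat s\,u_1.$$

Under (A.1)–(A.8) we have $\hat s=O_p(r_n)$. So Theorem 3.2 shows that

$$M_n(t,\hat s)=G_n-n^{1/2}\lambda t+R_n(t,\hat s),\tag{4.1}$$

where $|a'R_n|+\|R_n\|=o_p(1)$ uniformly over $|t|\le Br_n$, for each $B$. When $\sigma$ is known we take $\hat\sigma=\sigma$, and the case $s=0$ of Theorem 3.2 suffices.

A discontinuous estimating equation need not have an exact root, so we allow approximate ones.

**THEOREM 4.1.** *Assume* (A.1)–(A.8).

(i) *If $\psi$ is continuous, there is a $\hat\theta$ with $|\hat t|=O_p(r_n)$ which solves $M_n(\hat t,\hat s)=0$ with probability tending to one.*

(ii) *If $\psi$ is monotone, every $\hat\theta$ with $|M_n(\hat t,\hat s)|=O_p(p^{1/2})$ satisfies $|\hat t|=O_p(r_n)$.*

PROOF. Changing the sign of $\psi$ if necessary, take $\lambda>0$. Let $A=X'X/n$. Since $E|M_n(0,0)|^2=d\operatorname{trace}A^{-1}\le dp/C'$, we have $|G_n|=O_p(p^{1/2})$. On the sphere $|t|=Br_n$, (4.1) gives

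$$-t'AM_n(t,\hat s)\ge|t|\,p^{1/2}\big\{\lambda C'B-Cp^{-1/2}|G_n|-C\|R_n(t,\hat s)\|\big\}.$$

Given $H,\beta>0$, we can therefore choose $B$ so that, for large $n$ and with probability at least $1-\beta$,

$$-t'AM_n(t,\hat s)\ge Hp^{1/2}|t|\qquad\text{whenever }|t|=Br_n.\tag{4.2}$$

In case (i), (4.2) says that the continuous field $AM_n(\cdot,\hat s)$ points into the ball. By Brouwer's theorem it has a zero there. Take $\hat t$ to be a zero of least norm.

In case (ii), $\lambda>0$ forces $\psi$ to be nondecreasing. Then

$$-t'AM_n(\rho t,\hat s)=-n^{-1/2}\sum_{j=1}^n(x_j't)\,\psi\big((1+\hat s)(\xi_j-\rho x_j't/\sigma)\big)$$

is nondecreasing in $\rho$. So (4.2) implies that $|M_n(t,\hat s)|\ge Hp^{1/2}/C$ for all $|t|\ge Br_n$. Since $H$ and $\beta$ are arbitrary, the result follows. □

**THEOREM 4.2.** *Assume* (A.1)–(A.8), *and let $\hat\theta$ be either*

(i) *an estimator with $|\hat t|=O_p(r_n)$ and $a'M_n(\hat t,\hat s)=o_p(1)$; or*

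(ii) *the one-step estimator $\theta^*+\hat\lambda^{-1}\sum_jz_j\psi((Y_j-x_j'\theta^*)/\hat\sigma)$, where $\hat\lambda\to_P\lambda$ and $t^*=\theta^*-\theta-\tau u_1$ satisfies $|t^*|=O_p(r_n)$ and $a't^*=O_p(n^{-1/2})$.*

*Then*

$$n^{1/2}\lambda\,a'\hat t=a'M_n(0,0)-n^{1/2}\eta(\hat\sigma-\sigma)\,a'u_1+o_p(1).$$

*If in addition $\eta\,a'u_1=0$ or $\hat\sigma=\sigma$, then*

$$\lambda\,a'\hat t\big/\{d\,a'(X'X)^{-1}a\}^{1/2}\to_{\mathscr D}N(0,1).$$

PROOF. The weights $w_j=n^{1/2}a'z_j$ satisfy $\max_j|w_j|\to0$ and $\sum_jw_j^2=na'(X'X)^{-1}a\in[1/C,1/C']$. By Lindeberg's theorem, $a'M_n(0,0)/(d\sum_jw_j^2)^{1/2}$ is asymptotically standard normal. In particular, $a'G_n=O_p(1)$.

In case (i), evaluating (4.1) at $\hat t$ gives $n^{1/2}\lambda a'\hat t=a'G_n+o_p(1)$. In case (ii), evaluating it at $t^*$ gives

$$n^{1/2}\hat\lambda\,a'\hat t=n^{1/2}(\hat\lambda-\lambda)a't^*+a'G_n+o_p(1),$$

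which leads to the same conclusion. Finally, $\sigma\hat s=-(\hat\sigma-\sigma)+O_p(n^{-1})$. □
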